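# SHARP CONDITIONS ON THE MEMORY IN OPTIMAL CONTROL AND RELAXATION OF DISSIPATIVE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Existence theorems for controlled evolution equations often assume a compact semigroup, and this excludes hyperbolic problems. Avgerinos and Papageorgiou [2] showed that a compact resolvent is enough if the control acts through a Volterra integral with a $C^1$ kernel and the state space has a uniformly convex dual. For Lipschitz nonlinearities they also proved that the ordinary trajectories are dense in the relaxed ones. The underlying compactness method is developed in the book of Vrabie [23]. Rougher kernels, still given by functions, appear in the work of Acquistapace and Bucci [1] on linear-quadratic problems and of Cárdenas, Pulido and Serrano [9] on stochastic Volterra equations. For inclusions without memory, Bilal, Cârjă, Donchev, Javaid and Lazu [5] proved a density theorem, and Bothe [6] showed that in a nonsmooth norm one cannot always pass to weak limits in the forcing term.

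In this paper we ask how much the memory must spread the input over time for the theorems of [2] to hold. We replace the kernel $K(s)\,ds$ by $K(s)\mu(ds)$, where $\mu$ is any finite positive measure. This includes instantaneous control, point delays and delays distributed over Cantor sets. By "existence" we mean that the relaxed problem is solvable for every m-dissipative operator with compact resolvent and all feasible data as in Section 3. For separable spaces and $K=I$ the answers are as follows.

- Existence holds in infinite dimensional Hilbert space if and only if $\mu$ is a *Rajchman measure*, that is, its Fourier transform vanishes at infinity. The vibrating string of [2] already detects this condition.
- Existence holds in all reflexive spaces with Fréchet differentiable norm if and only if $\mu$ is *absolutely continuous*.
- The measures giving existence in all spaces with uniformly convex dual, the class used in [2], lie *strictly between* these two. We characterize them by a vector valued form of the Rajchman condition.
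- The density theorem holds in a given Banach space, for all m-dissipative operators and Lipschitz nonlinearities, if and only if *the space is smooth or $\mu$ has no atoms*. No compactness of the resolvent is needed here.

In Hilbert space we also find the exact condition for existence with operator valued kernels.

Several ideas are borrowed. Proposition 3.1 is the compactness argument of [2] and [23]. That Rajchman measures give completely continuous convolution operators on $L^1$ is classical (see [12]). Lemma 5.1 is a version of the narrowness of convolution with an atomless measure (see [20]). The stepwise use of the duality map in Lemma 5.2 is familiar from the memoryless theory, and we claim no novelty for Theorem 5.1(a) when $\mu=\delta_0$; compare [5]. The operator in Theorem 5.1(b) is in the spirit of Bothe's example. Finally, Cheng and Wang [10] embedded expanders of large girth into a superreflexive space. We need a similar effect for convolution operators, and their change-of-root estimate suggested the twisted sum used in Theorem 4.3.

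## 2. Preliminaries

Let $T=[0,b]$. The Banach spaces $X$ and $E$ below are real and separable. The duality map of $X$ is
$$F(x)=\{x^*:\langle x^*,x\rangle=\|x\|^2=\|x^*\|^2\}.$$
We call $X$ *smooth* if $F$ is single valued. In that case $F$ is norm-to-weak\* continuous. Every separable space has an equivalent smooth norm. A space is superreflexive exactly when it has an equivalent norm with uniformly convex dual (see [11]).

Let $A$ be m-dissipative, with semigroup $S(t)$ and resolvent $J_\tau=(I-\tau A)^{-1}$, and let $x_0\in\overline{D(A)}$. For $g\in L^1(T,X)$ we denote by $\Gamma g\in C(T,X)$ the integral solution of $\dot x\in Ax+g$, $x(0)=x_0$. It takes values in $\overline{D(A)}$, and it coincides with the strong solution when there is one. Integral solutions $x,y$ with forcing terms $g,k$ satisfy, for $s\le t$,
$$\|x(t)-y(t)\|\le\|x(s)-y(s)\|+\int_s^t\|g-k\|\,dr \tag{2.1}$$
and, if $X$ is smooth,
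$$\|x(t)-y(t)\|^2\le\|x(s)-y(s)\|^2+2\int_s^t\langle F(x-y),g-k\rangle\,dr \tag{2.2}$$
(see [4], [23]). We also need the inequality of Brézis [7]:
$$\|z-J_\tau z\|\le\frac4\tau\int_0^\tau\|S(r)z-z\|\,dr,\qquad z\in\overline{D(A)}. \tag{2.3}$$

The following hypothesis on the memory is always in force.

H(K): $\mu$ is a finite positive Borel measure on $[0,b)$, $K:[0,b)\to\mathcal L(X)$ is bounded, and $s\to K(s)v$ is Borel for every $v\in X$.

We set
$$(\mathcal Kh)(t)=\int_{[0,t]}K(s)h(t-s)\,\mu(ds),\qquad \hat K(\xi)=\int e^{-i\xi s}K(s)\,\mu(ds).$$
The second integral is taken strongly, on the complexification of $X$, and $\hat\mu$ is defined in the same way. By Fubini's theorem $\mathcal K$ is a well defined bounded operator on each $L^p(T,X)$. With $c_K=\|\mu\|\sup\|K\|$ we have
$$\int_0^t\|\mathcal Kh\|\,dr\le c_K\int_0^t\|h\|\,dr. \tag{2.4}$$

**Lemma 2.1.** *Let $\kappa_n$ be uniformly bounded Borel functions on $[0,b)$, with values in $\mathbb C$ or $X$. If $\int(t-s)^+\kappa_n(s)\,\mu(ds)\to0$ for every $t\in T$, then $\int\varphi\kappa_n\,d\mu\to0$, uniformly for $\varphi$ in compact subsets of $L^1(\mu)$.*

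Proof. The functions $(t-\cdot)^+$ span the continuous piecewise linear functions that vanish at $b$. These are dense in $L^1(\mu)$, and the maps $\varphi\to\int\varphi\kappa_n\,d\mu$ are uniformly bounded. ∎

## 3. Existence of optimal controls

We consider the problem
$$\left\{\begin{array}{l}J(x,u)=\int_0^bL(t,x(t),u(t))\,dt\to\inf=m\\[2pt] \text{s.t. }\dot x(t)\in Ax(t)+\int_{[0,t]}K(s)f(t-s,x(t-s),u(t-s))\,\mu(ds)\\[2pt] x(0)=x_0,\quad u(t)\in U(t)\text{ a.e.},\quad u(\cdot)\text{ measurable}\end{array}\right\}\quad(*)$$
The dynamics are understood as $x=\Gamma\mathcal Kf(\cdot,x,u)$. In the relaxed problem $(*)_r$ the control is a measurable family of probability measures $\lambda(t)$ on $U(t)$, and $f$ and $L$ are replaced by their means with respect to $\lambda(t)$. Its cost and value are denoted by $J_r$ and $m_r$. We use the following hypotheses.

H(X): $X$ is reflexive, and $F$ is single valued and norm continuous (the norm is Fréchet differentiable away from $0$).

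H(A): $A$ is m-dissipative and $J_1$ is compact.

H(U): $W$ is a compact metric space, and $U$ is a measurable multifunction on $T$ with nonempty closed values in $W$.

H(f): $f:T\times X\times W\to X$ is measurable in $t$ and continuous in $(x,u)$ into the weak topology of $X$. Also $\|f(t,x,u)\|\le\alpha(t)(1+\|x\|)$ with $\alpha\in L^2(T)$.

H(L): $L:T\times X\times W\to\mathbb R\cup\{+\infty\}$ is jointly measurable and l.s.c. in $(x,u)$. Also $L(t,x,u)\ge-\psi(t)(1+\|x\|^2)$ with $\psi\in L^1(T)$.

H(L)′: In addition, $L$ is continuous in $(x,u)$ and $|L(t,x,u)|\le\psi(t)(1+\|x\|^2)$.

Hypothesis H(X) holds whenever $X^*$ is uniformly convex. We say that $(X,\mu,K)$ has the *existence property* if $(*)_r$ has a solution for all data that satisfy H(A), H(U), H(f), H(L) and $m_r<\infty$.

**Proposition 3.1.** *Let H(X) hold, let $A$ be m-dissipative, and let $g_n\to g$ weakly in $L^2(T,X)$.*

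(a) *If $\Gamma g_n\to y$ in $C(T,X)$, then $y=\Gamma g$.*

(b) *If H(A) holds and $\sup_n\int_0^{b-\tau}\|g_n(t+\tau)-g_n(t)\|\,dt\to0$ as $\tau\downarrow0$, then $\Gamma g_n\to\Gamma g$ in $C(T,X)$.*

Proof. (a) The sequence $F(\Gamma g_n-\Gamma g)$ converges strongly in $L^2(T,X^*)$. So the right hand side of (2.2), with $s=0$, tends to $0$.

(b) Extend $g_n$ by zero for $t>b$, and let $x_n$ be the corresponding solution. By (2.1), $\|x_n(t+\tau)-S(\tau)x_n(t)\|\le C\sqrt\tau$ and
$$\|x_n(t+\tau)-x_n(t)\|\le\|S(\tau)x_0-x_0\|+C\sqrt\tau+\int_0^b\|g_n(r+\tau)-g_n(r)\|\,dr .$$
Hence the $x_n$ are equicontinuous, and $\|S(\tau)x_n(t)-x_n(t)\|\to0$ as $\tau\downarrow0$, uniformly in $n$. By (2.3), the bounded set $\{x_n(t)\}_n$ is uniformly approximated by its images under $J_\tau$. These images are relatively compact, by H(A) and the resolvent identity. The Arzelà–Ascoli theorem and (a) finish the proof. ∎

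**Proposition 3.2.** *Let $X$ be reflexive. Suppose that for every $A$ satisfying H(A) and every $x_0\in\overline{D(A)}$,*
$$h_n\to h\text{ weakly in }L^2(T,X)\ \Longrightarrow\ \Gamma\mathcal Kh_n\to\Gamma\mathcal Kh\text{ in }C(T,X). \tag{3.1}$$
*Then $(X,\mu,K)$ has the existence property.*

Proof. Let $(x_n,\lambda_n)$ be a minimizing sequence, and put $h_n(t)=\int f(t,x_n(t),z)\,\lambda_n(t)(dz)$. By (2.1), (2.4) and Gronwall's inequality, the $x_n$ are uniformly bounded. So along a subsequence $h_n\to h$ weakly in $L^2(T,X)$, and $x_n\to x=\Gamma\mathcal Kh$. The relaxed controls are sequentially compact for the weak\* topology of $L^1(T,C(W))^*$ (see [24]), so we may also assume that $\lambda_n\to\lambda$.

For $\varphi\in L^2(T,X^*)$, compactness of $W$ and dominated convergence give
$$\langle\varphi(t),f(t,x_n(t),\cdot)\rangle\to\langle\varphi(t),f(t,x(t),\cdot)\rangle\quad\text{in }L^1(T,C(W)).$$
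Therefore $h(t)=\int f(t,x(t),z)\,\lambda(t)(dz)$, and $(x,\lambda)$ is admissible. Under H(L), $J_r$ is sequentially lower semicontinuous for these two convergences (see [3]). Thus $(x,\lambda)$ is optimal. ∎

All our nonexistence results come from the following converse.

**Proposition 3.3.** *Let $X$ be reflexive, let $A$ generate a linear $C_0$ contraction semigroup and satisfy H(A), and let $x_0=0$. Let $U(t)=W$ be a bounded closed convex subset of $X$ with its weak topology, and let $f(t,x,u)=u$. Suppose there are controls $u_n\to0$ weakly in $L^2(T,X)$ whose trajectories $x_n$ do not tend to $0$ in $C(T,X)$. Then for some integrand $L(t,x)$ satisfying H(L)′, neither $(*)$ nor $(*)_r$ has a solution.*

Proof. Along a subsequence we have $\|x_n(t_n)\|\ge2\gamma>0$ with $t_n$ convergent. By (2.1), $\|x_n(t_n)\|\le\|x_n(s)\|+C(t_n-s)$ for $s\le t_n$. Since $x_n(0)=0$, there is an interval $\Delta\subset T$ of positive length on which $\|x_n\|\ge\gamma$ for all large $n$. Put
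$$L(t,x)=\|J_1x\|+\chi_\Delta(t)(\gamma-\|x\|)^+ .$$
By linearity $x_n(t)\to0$ weakly, so $J_1x_n(t)\to0$ and $m=m_r=0$. Since $J_1$ is injective, a trajectory of cost $0$ must vanish identically. But the zero trajectory has cost $\gamma|\Delta|>0$. ∎

**Theorem 3.1.** *If $X$ is an infinite dimensional Hilbert space and H(K) holds, then $(X,\mu,K)$ has the existence property if and only if*
$$\inf_P\ \limsup_{|\xi|\to\infty}\|(I-P)\hat K(\xi)\|=0, \tag{3.2}$$
*where $P$ ranges over the orthogonal projections of finite rank in $X$. For $K=I$ this means that $\mu$ is a Rajchman measure.*

Proof. *Sufficiency.* We verify (3.1). Put $g=\mathcal Kh$. Extend $h_n-h$ by zero to $\mathbb R$, and let
$$k_n=\int K(s)(h_n-h)(\cdot-s)\,\mu(ds).$$
Then $k_n\to0$ weakly in $L^2(\mathbb R,X)$. Given $\varepsilon>0$, choose $P$ and $R$ with $\|(I-P)\hat K(\xi)\|\le\varepsilon$ for $|\xi|\ge R$. Choose a smooth, compactly supported probability density $\rho$ with $|1-\hat\rho|\le\varepsilon$ on $[-R,R]$, and set $l_n=\rho*(I-P)k_n$. By Plancherel's theorem,
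$$\|k_n-Pk_n-l_n\|_{L^2}\le C\varepsilon, \tag{3.3}$$
with $C$ independent of $n$ and $\varepsilon$. The $l_n$ are uniformly Lipschitz and tend weakly to $0$. So $y_n=\Gamma(g+l_n)\to\Gamma g$ by Proposition 3.1(b).

Let $z_n=\Gamma(g+l_n+Pk_n)$. We claim that $\{\langle z_n,v\rangle\}_n$ is relatively compact in $L^2(T)$ for each $v\in X$. Since the $z_n$ are uniformly bounded, the vectors $v$ with this property form a closed subspace. If $w\in Aa$, then the constant $a$ is a solution with forcing term $-w$. By (2.1), the functions $\|z_n(\cdot)-a\|$ therefore have uniformly bounded variation. Helly's theorem and polarization show that our subspace contains $D(A)-D(A)$. It also contains every $v$ orthogonal to $D(A)-D(A)$, because then $\langle z_n,v\rangle=\langle x_0,v\rangle$. This proves the claim.

It follows that the functions $\chi_{[0,t]}P(z_n-y_n)$, for $t\in T$ and $n\ge1$, form a relatively compact subset of $L^2(T,X)$. Hence by (2.2),
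$$\|z_n(t)-y_n(t)\|^2\le2\int_0^t\langle P(z_n-y_n),k_n\rangle\,dr\to0$$
uniformly in $t$. Together with (3.3) and (2.1), this gives $\limsup_n\|\Gamma\mathcal Kh_n-\Gamma g\|_\infty\le C\sqrt b\,\varepsilon$. So (3.1) holds.

*Necessity.* Suppose that the infimum in (3.2) exceeds $4c>0$. We choose inductively numbers $\xi_n\ge n$, unit vectors $v_n\in X$ and an orthonormal system $e_1,e_1',e_2,e_2',\dots$ in $X$. Let $P$ project onto the span of the $e_j,e_j'$ with $j<n$. The norm in (3.2) is even in $\xi$, so $\|(I-P)\hat K(\xi_n)\|>4c$ for some $\xi_n\ge n$. Passing to real and imaginary parts, we find unit vectors $v_n\in X$ and $e_n\in\ker P$ with $|\langle\hat K(\xi_n)v_n,e_n\rangle|\ge c$.

Take a unit vector $e_n'\in\ker P$ orthogonal to $e_n$, and set
$$\ell_n(v)=\langle v,e_n\rangle+i\langle v,e_n'\rangle,\qquad\kappa_n(s)=e^{-i\xi_ns}\ell_n(K(s)v_n).$$
After replacing $e_n'$ by $-e_n'$ if necessary, we have $|\int\kappa_n\,d\mu|\ge c$.

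Complete the system to an orthonormal basis by vectors $e_k''$, and define
$$Ae_n=\xi_ne_n',\qquad Ae_n'=-\xi_ne_n,\qquad Ae_k''=-ke_k''.$$
On its natural domain, $A$ generates a contraction semigroup and has compact resolvent. Also $\ell_n(Av)=i\xi_n\ell_n(v)$.

Let $W$ be the unit ball, $f=u$ and $x_0=0$. The controls $\cos(\xi_nt)v_n$ and $\sin(\xi_nt)v_n$ tend weakly to $0$. Let $x_n^1,x_n^2$ be their trajectories, and put $\zeta_n=\ell_n(x_n^1)+i\ell_n(x_n^2)$. Then $\dot\zeta_n=i\xi_n\zeta_n+e^{i\xi_nt}\int_{[0,t]}\kappa_n\,d\mu$, so
$$\zeta_n(t)=e^{i\xi_nt}\int(t-s)^+\kappa_n(s)\,\mu(ds). \tag{3.4}$$
By Lemma 2.1 with $\varphi=1$, the sequences $x_n^1$ and $x_n^2$ cannot both tend to $0$. Now apply Proposition 3.3. ∎

REMARKS. (1) Suppose that $W$ is a weakly compact convex subset of a separable Banach space, $U(t)$ is convex, $f$ is affine in $u$ and $L$ is convex in $u$. Then the barycenter of an optimal relaxed control solves $(*)$, by Jensen's inequality. The problems in Proposition 3.3 are of this type. So our criteria are also exact for the existence of ordinary optimal controls in convex problems.

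(2) Condition (3.2) holds for every $\mu$ if $K$ is a constant compact operator. It can fail for Lebesgue measure and a strongly continuous $K$. Indeed, let $K(s)=e^{sB}$, where $B$ is skew-adjoint with eigenvalues $i\xi_n$ and $\xi_n\to\infty$. Then $\hat K(\xi_n)$ multiplies the $n$-th eigenvector by $b$.

## 4. Existence in Banach spaces

Let $\mathbb T=\mathbb R/2b\mathbb Z$ with normalized Lebesgue measure, and regard $\mu$ as a measure on $\mathbb T$. For a Banach space $E$, let $G(\tau)h=h(\cdot+\tau)$ on $L^2(\mathbb T,E)$, and put
$$\omega_E(\tau)=\sup\{\|(G(\tau)-I)(\mu*h)\|:\ \|h\|_{L^2(\mathbb T,E)}\le1\}.$$
We call $\mu$ an *$E$-Rajchman measure* if $\omega_E(\tau)\to0$ as $\tau\to0$. This property is unchanged by renorming $E$, and it passes to subspaces.

**Theorem 4.1.** (a) *If H(X) holds, $\mu$ is $X$-Rajchman, and $K$ is Bochner $\mu$-integrable with values in $\mathcal L(X)$, then $(X,\mu,K)$ has the existence property.*

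(b) *If $\mu$ is not $E$-Rajchman, then there is a space $X$ satisfying H(X) such that $(X,\mu,I)$ lacks the existence property. If $E$ is superreflexive, then $X^*$ can be taken uniformly convex.*

Proof. (a) Extend $h\in L^2(T,X)$ by zero to $\mathbb T$. Then $\mathcal Kh$ is the restriction to $T$ of the periodic convolution $(K\mu)*h$. By Propositions 3.1 and 3.2, it suffices to show that $(G(\tau)-I)((K\mu)*h)\to0$ in $L^2(\mathbb T,X)$, uniformly for $\|h\|\le1$.

Suppose first that $K(s)=\cos(\theta s)B$, with $B\in\mathcal L(X)$ and $\theta\in(\pi/b)\mathbb Z$. Then
$$((K\mu)*h)(t)=\cos(\theta t)\,B(\mu*(h\cos\theta\cdot))(t)+\sin(\theta t)\,B(\mu*(h\sin\theta\cdot))(t),$$
and the assertion follows from the hypothesis on $\mu$. The kernel $\sin(\theta s)B$ is handled in the same way. Finite sums of such kernels are dense in $L^1(\mu,\mathcal L(X))$, and the norm of this space dominates the norm of the convolution operator. This proves (a).

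(b) Give $E$ a smooth norm, with uniformly convex dual if $E$ is superreflexive. There are $c>0$, $\tau_n\to0$ and $E$-valued trigonometric polynomials $h_n$ with $\|h_n\|\le1$, such that $w_n=(G(\tau_n)-I)h_n$ satisfies $\|\mu*w_n\|\ge2c$. Each fixed Fourier coefficient of $w_n$ tends to $0$ in norm. Passing to a subsequence and deleting low frequencies, we obtain trigonometric polynomials $v_n$ with no terms of degree less than $n$ and with
$$\|v_n\|\le3,\qquad\|\mu*v_n\|\ge c.$$

Let $X_n\subset L^2(\mathbb T,E)$ be the span of the translates of $v_n$, and let $X$ be the $\ell^2$-sum of the $X_n$. Each $X_n$ is finite dimensional and smooth, so its duality map is continuous. The duality map of $X$ acts coordinatewise and preserves the norm of each coordinate. Hence H(X) holds. If $E^*$ is uniformly convex, then so is $X^*$, since uniform smoothness passes to $\ell^2(L^2(\mathbb T,E))$ and to its subspaces.

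The operators $G(t)$ act on $X$ as a strongly continuous group of isometries. Its generator $A$ satisfies
$$J_1=\int_0^\infty e^{-t}G(t)\,dt=\int_0^{2b}\varphi(t)G(t)\,dt$$
for some $\varphi\in L^1(0,2b)$. On $X_n$ we may subtract from $\varphi$ any trigonometric polynomial of degree less than $n$. So the norm of $J_1$ on $X_n$ tends to $0$, and $J_1$ is compact.

Let $W$ be the ball of radius $3$, $f=u$ and $x_0=0$. The controls $u_n(t)=G(t)v_n$ lie in distinct summands, so they tend weakly to $0$. Their trajectories are
$$x_n(t)=G(t)\int(t-s)^+G(-s)v_n\,\mu(ds).$$
Since $\int G(-s)v_n\,\mu(ds)=\mu*v_n$, Lemma 2.1 shows that $x_n\not\to0$. Proposition 3.3 completes the proof. ∎

**Theorem 4.2.** *The triple $(X,\mu,I)$ has the existence property*

(i) *for all $X$ that satisfy H(X) and are isomorphic to a subspace of some $L^p$, $1<p<\infty$, if and only if $\mu$ is a Rajchman measure;*

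(ii) *for all $X$ with uniformly convex dual, if and only if $\mu$ is $E$-Rajchman for every superreflexive $E$;*

(iii) *for all $X$ that satisfy H(X), if and only if $\mu$ is absolutely continuous.*

*In each case the condition remains sufficient for every Bochner integrable $K$ satisfying H(K).*

Proof. Statement (ii) follows directly from Theorem 4.1. For the others, note that $\omega_E(\tau)$ is the norm of convolution with $\nu_\tau=\mu*\delta_{-\tau}-\mu$. In particular $\omega_E(\tau)\le\|\nu_\tau\|\le2\|\mu\|$.

(i) Necessity follows from Theorem 3.1. If $\mu$ is Rajchman, then Parseval's identity gives
$$\omega_{L^2}(\tau)\le\sup_{k\in\mathbb Z}|e^{i\pi k\tau/b}-1|\,|\hat\mu(\pi k/b)|\to0 .$$
Complex interpolation between $L^2(\mathbb T,L^2)$ and $L^2(\mathbb T,L^r)$, for a suitable $r$, gives $\omega_{L^p}(\tau)\to0$. Apply Theorem 4.1(a).

(iii) If $\mu$ is absolutely continuous, then $\|\nu_\tau\|\to0$ and Theorem 4.1(a) applies. Conversely, if the existence property always holds, then $\mu$ is $C(\mathbb T)$-Rajchman by Theorem 4.1(b). Testing with $h(t)=\varphi(t+\cdot)$, where $\varphi\in C(\mathbb T)$, shows that $\omega_{C(\mathbb T)}(\tau)=\|\nu_\tau\|$. So $\mu$ is the limit in total variation of its mollifications, and it is absolutely continuous. ∎

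Next we show that the three conditions are different.

**Theorem 4.3.** (a) *There is a probability measure $\mu$, carried by a compact Lebesgue null set, such that $(X,\mu,I)$ has the existence property whenever $X^*$ is uniformly convex.*

(b) *There are a Rajchman probability measure $\mu$ and a space $X$ with uniformly convex dual such that $(X,\mu,I)$ lacks the existence property.*

Proof. By scaling we may take $b=1$. Given integers $N_j\ge3$ and sets $D_j\subset\{0,\dots,N_j-1\}$ with at least two elements, put $M_0=1$ and $M_j=N_1\cdots N_j$. Let $\mu$ be the law of $\sum_{j\ge1}d_j/M_j$, where the $d_j$ are independent and uniformly distributed on $D_j$. This measure has no atoms, so it is carried by $[0,1)$.

(a) Take $N_j=j+2$ and $D_j=\{1,\dots,N_j-1\}$. This is a variant of Menshov's measure (see [18]). Its support has Lebesgue measure $\prod(1-1/N_j)=0$.

Let $\rho_j$ be the uniform distribution on $[0,1/M_j]$, let $\pi_j$ be the law of $\sum_{i\le j}d_i/M_i$, and put $\mu_j=\pi_j*\rho_j$. The $\mu_j$ are absolutely continuous and converge weakly to $\mu$. Since $\rho_{j-1}$ is the mean of the translates of $\rho_j$ by $d/M_j$, $0\le d<N_j$, we have
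$$\mu_j-\mu_{j-1}=(N_j-1)^{-1}\,\pi_{j-1}*(\rho_{j-1}-\rho_j). \tag{4.1}$$

Let $E$ be superreflexive. By Pisier [19] we may renorm $E$ so that its modulus of convexity has power type $q\ge2$. The same then holds for $L^2(\mathbb T,E)$ (Figiel [14]). Thus unit vectors of this space satisfy $\|(y+y')/2\|\le1-c\|y-y'\|^q$.

Let $y$ be a unit vector and $V$ a translation. Put $\bar y=N^{-1}\sum_{d=0}^{N-1}V^dy$ and $\varphi(k)=\|V^ky-y\|$. The vector $\bar y$ is the mean of the $N^2$ midpoints $(V^dy+V^{d'}y)/2$. For $1\le k\le N/2$, at least $N$ of these have $|d-d'|=k$. Also $\varphi(d)\le\varphi(\lfloor d/2\rfloor)+\varphi(\lceil d/2\rceil)$. Therefore
$$1-\|\bar y\|\ge\frac cN\sum_{1\le k\le N/2}\varphi(k)^q,\qquad\|y-\bar y\|\le\frac4N\sum_{1\le k\le N/2}\varphi(k).$$
By Hölder's inequality and homogeneity, $\|y-\bar y\|^q\le C(\|y\|-\|\bar y\|)$ whenever $\|y\|\le1$, with $C=4^q/c$.

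Apply this with $y=\rho_j*h$ and $\bar y=\rho_{j-1}*h$, where $\|h\|\le1$. Summing over $j$ gives $\sum_j\|(\rho_j-\rho_{j-1})*h\|^q\le C$. Since $\mu_j*h\to\mu*h$, it follows from (4.1) that
$$\|(\mu-\mu_k)*h\|\le C^{1/q}\Big(\sum_{j>k}(j+1)^{-q'}\Big)^{1/q'},\qquad q'=\frac q{q-1}>1 .$$
The right hand side tends to $0$, and each $\mu_k$ is $E$-Rajchman. Hence $\mu$ is $E$-Rajchman, and Theorem 4.2(ii) applies.

(b) Let $p_j$ be the $j$-th prime and $N_j=p_j^2+p_j+1$. By Singer's theorem [22] there is a set $D_j$ of $p_j+1$ residues modulo $N_j$ such that each nonzero residue is a difference of two elements of $D_j$ in exactly one way.

*The measure $\mu$ is Rajchman.* Let $m_j(\theta)$ and $Q_N(\theta)$ be the means of $e^{-2\pi id\theta}$ over $d\in D_j$ and over $0\le d<N$, respectively. The difference property gives $|m_j(k/N_j)|=\sqrt{p_j}/(p_j+1)$ for $k\not\equiv0$. So $|m_j-Q_{N_j}|\le p_j^{-1/2}$ at all points $k/N_j$. Interpolation at the $N$-th roots of unity has Lebesgue constant $O(\log N)$, and hence $\varepsilon_j=\sup|m_j-Q_{N_j}|\to0$.

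Now $\hat\mu(2\pi\xi)=\prod_jm_j(\xi/M_j)$, and $|Q_N(\theta)|\le1/(2N\theta)$ for $0<\theta\le1/2$. For $M_{j-1}/2<\xi\le M_j/2$, we keep the factors with indices $j-1$ and $j$ and obtain
$$|\hat\mu(2\pi\xi)|\le\varepsilon_{j-1}+\varepsilon_j+|Q_{N_{j-1}N_j}(\xi/M_j)|\le\varepsilon_{j-1}+\varepsilon_j+1/N_{j-1}\to0 .$$

*A superreflexive space.* Let $\Omega$ be the disjoint union of the groups $\mathbb Z/N_j\mathbb Z$. For $w$ in the $j$-th group put $\Lambda_w=w-D_j$. Two distinct points of $\Omega$ lie in at most one $\Lambda_w$. For $x\in\ell^2(\Omega)$ define
$$\Theta x(w)=\max_{\Lambda_w}x^+-\max_{\Lambda_w}x^- .$$
The map $\Theta$ is homogeneous and $\|\Theta x\|_\infty\le\|x\|_2$. Moreover, for every $v\in\Lambda_w$,
$$|\Theta x(w)-x(v)|\le\max_{\Lambda_w\setminus\{v\}}|x| .$$
Given $x$ and $x'$, put $z=|x|+|x'|$. Let $v\ne v'$ be points at which $z$ takes its largest and second largest values on $\Lambda_w$. Then
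$$|\Theta(x+x')(w)-\Theta x(w)-\Theta x'(w)|^4\le(3z(v'))^4\le81\,z(v)^2z(v')^2 .$$
The pair $(v,v')$ determines $w$. Summing over $w$, we get
$$\|\Theta(x+x')-\Theta x-\Theta x'\|_4\le3(\|x\|_2+\|x'\|_2).$$

Following Kalton and Peck [17], form the space
$$E=\{(y,x)\in\ell^\infty(\Omega)\times\ell^2(\Omega):\ y-\Theta x\in\ell^4(\Omega)\}$$
with the quasi-norm $\|y-\Theta x\|_4+\|x\|_2$. It is a separable quasi-Banach space containing $\ell^4$ with quotient $\ell^2$. A quasi-Banach space in which a closed subspace and the corresponding quotient are B-convex Banach spaces has an equivalent norm (Kalton [16]). If both are superreflexive, then so is the whole space (Enflo, Lindenstrauss and Pisier [13]). Thus $E$ is a superreflexive Banach space.

*The measure $\mu$ is not $E$-Rajchman.* Let $e_v$ be the unit vectors of $\ell^2(\Omega)$. The vectors $z_v=(\Theta e_v,e_v)$ and the linear functionals $z_w^*(y,x)=y(w)$ are uniformly bounded. In the $j$-th group they satisfy $\langle z_w^*,z_v\rangle=\chi_{D_j}(w-v)$. Fix $j$, let $w(t)=\lfloor M_jt\rfloor\bmod N_j$, and put
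$$h(t)=z_{w(t)},\qquad h^*(t)=z^*_{w(t)}+z^*_{w(t)-1}.$$
If $s=\sum d_i/M_i$, then $M_js\equiv d_j+\beta\pmod{N_j}$ with $0\le\beta\le1$. So $w(t)-w(t-s)$ is $d_j$ or $d_j+1$. Hence $\langle h^*(t),(\mu*h)(t)\rangle\ge1$ for all $t$.

On the other hand, $h$ has period $1/M_{j-1}$. The mean of $\langle h^*(t),(\mu*h)(t+\tau)\rangle$ over $0\le\tau\le1/M_{j-1}$ is therefore $2(p_j+1)/N_j$, which tends to $0$. Integrating in $t$, we see that $\sup\{\omega_E(\tau):0\le\tau\le1/M_{j-1}\}$ does not tend to $0$. Theorem 4.1(b) completes the proof. ∎

## 5. Relaxation theorems

In this section $A$ is any m-dissipative operator. We denote by $P(x_0)$ and $P_r(x_0)$ the sets of trajectories of $(*)$ and $(*)_r$. We strengthen H(f) as follows.

H(f)′: H(f) holds, and $\|f(t,x,u)-f(t,x',u)\|\le\eta(t)\|x-x'\|$ with $\eta\in L^1(T)$.

By (2.1), (2.4) and the contraction principle, each control then has exactly one trajectory. Put $r_\xi(t)=\operatorname{sign}\sin\xi t$.

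**Lemma 5.1.** *If $\mu$ has no atoms, $\Delta\subset T$ is an interval and $v\in X$, then*
$$\liminf_{\xi\to\infty}\|\mathcal K(\chi_\Delta r_\xi v)\|_{L^1}=0.$$

Proof. We follow Wiener's argument and show that the mean of this norm over $1\le\xi\le R$ tends to $0$ as $R\to\infty$. Approximate $K(\cdot)v$ in $L^1(\mu,X)$ by a simple function. Approximate $r_1$ in $L^1(0,2\pi)$ by a trigonometric polynomial of mean zero. The resulting errors are small uniformly in $\xi\ge1$. It remains to consider a restriction $\nu$ of $\mu$ and an integer $k\ne0$, for which
$$\|\nu*(\chi_\Delta e^{ik\xi\cdot})\|^2_{L^2(\mathbb R)}=\iint e^{-ik\xi(s-s')}\,|(\Delta+s)\cap(\Delta+s')|\,\nu(ds)\nu(ds').$$
The mean of the exponential tends to $0$ when $s\ne s'$, and the diagonal is $\nu\otimes\nu$-null. Dominated convergence finishes the proof. ∎

**Lemma 5.2.** *Suppose that $X$ is smooth or that $\mu$ has no atoms. Let $g,d\in L^1(T,X)$, $\ell\in L^1(T)$ and $\varepsilon_0>0$. Then there is a measurable $\sigma:T\to\{-1,1\}$ such that*
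$$\|\Gamma(g+\mathcal K(\sigma d))-\Gamma g\|_\infty+\Big|\int_0^b\sigma\ell\,dt\Big|<\varepsilon_0 .$$

Proof. By (2.1) and (2.4), we may replace $d$ and $\ell$ by step functions and discard all but finitely many atoms of $\mu$, with errors that are small uniformly in $\sigma$. Let $\tau_1<\dots<\tau_N$ be the remaining atoms, where $N=0$ is allowed. Subdivide the steps so that each is shorter than every gap $\tau_{j+1}-\tau_j$.

We treat the steps one at a time, absorbing the contribution of the earlier ones into $g$. So it suffices to consider one step $\Delta=[t_0,t_1)$, on which $d=v$, and to find a sign $\sigma$ on $\Delta$ that makes $\|\Gamma(g+\mathcal K(\sigma v))-\Gamma g\|_\infty$ and $|\int\sigma|$ as small as we please. From now on $\sigma=0$ outside $\Delta$. We put $g=0$ for $t>b$ and continue $x=\Gamma g$ accordingly.

Let $\mathcal K_c$ be the memory operator of the atomless part of $\mu$, and let $w_j=\mu(\{\tau_j\})K(\tau_j)v$. Then
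$$\mathcal K(\sigma v)=\mathcal K_c(\sigma v)+\sum_j\sigma(\cdot-\tau_j)w_j .$$
For measurable $\sigma:\Delta\to[-1,1]$, let $y_j^\sigma$ be the solution on $\bar\Delta+\tau_j$ that starts at $x(t_0+\tau_j)$ and has forcing term $g+\sigma(\cdot-\tau_j)w_j$. Put $e_j^\sigma(t)=(y_j^\sigma-x)(t+\tau_j)$ for $t\in\bar\Delta$. The intervals $\bar\Delta+\tau_j$ are disjoint. Applying (2.1) on them and between them, we obtain
$$\|\Gamma(g+\mathcal K(\sigma v))-\Gamma g\|_\infty\le\|\mathcal K_c(\sigma v)\|_{L^1}+\sum_j\max_{\bar\Delta}\|e_j^\sigma\|. \tag{5.1}$$

Fix $\varepsilon>0$. Consider the pairs $(t,\sigma)$ such that $t\in\bar\Delta$, $|\sigma|=\chi_{[t_0,t)}$ a.e., and
$$\max_{[t_0,t]}\|e_j^\sigma\|^2\le\varepsilon(t-t_0)\quad(1\le j\le N),\qquad\|\mathcal K_c(\sigma v)\|_{L^1}+\Big|\int\sigma\Big|\le\varepsilon(t-t_0). \tag{5.2}$$
The pair $(t_0,0)$ is one of them. Order these pairs by extension. Conditions (5.2) are preserved when $t$ converges and $\sigma$ converges in $L^1$, so every chain has an upper bound. Let $(t,\sigma)$ be maximal, and suppose that $t<t_1$.

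For $0<\delta\le t_1-t$ put $\sigma'=\sigma+\chi_{[t,t+\delta)}r_\xi$. Then $e_j^{\sigma'}=e_j^\sigma$ on $[t_0,t]$, and $\|e_j^{\sigma'}-e_j^\sigma\|\le\delta\|w_j\|$ throughout. If $N\ge1$, then $X$ is smooth, so the functions $\varphi_j(z)=\langle F(z),w_j\rangle$ are continuous. Hence we can fix $\delta$, independently of $\xi$, such that
$$|\varphi_j(e_j^{\sigma'}(s))-\varphi_j(e_j^\sigma(t))|\le\varepsilon/4\qquad(t\le s\le t+\delta,\ 1\le j\le N).$$
The integral of $r_\xi$ over any interval has modulus at most $\pi/\xi$. So for these $s$, inequality (2.2) gives
$$\|e_j^{\sigma'}(s)\|^2\le\varepsilon(t-t_0)+\frac{\varepsilon\delta}2+\frac{2\pi}\xi|\varphi_j(e_j^\sigma(t))| .$$
Thus $(t+\delta,\sigma')$ satisfies the first part of (5.2) for all large $\xi$. By Lemma 5.1 it satisfies the second part for some arbitrarily large $\xi$. This contradicts maximality.

Hence $t=t_1$. The right hand side of (5.1) is then at most $\varepsilon b+N\sqrt{\varepsilon b}$, and $|\int\sigma|\le\varepsilon b$. ∎

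**Theorem 5.1.** (a) *Suppose that $X$ is smooth or that $\mu$ has no atoms. If $A$ is m-dissipative and H(K), H(U), H(f)′, H(L)′ hold, then for every relaxed admissible pair $(x,\lambda)$ there are admissible pairs $(x_n,u_n)$ of $(*)$ with $x_n\to x$ in $C(T,X)$ and $J(x_n,u_n)\to J_r(x,\lambda)$. In particular, $P_r(x_0)\subset\overline{P(x_0)}$ and $m=m_r$.*

(b) *Suppose that $X$ is not smooth and that $\mu$ has an atom. Then there are data satisfying H(A), H(U), H(f)′, H(L)′, with $K=I$, for which $P_r(x_0)\not\subset\overline{P(x_0)}$ and $m>m_r$.*

Proof. (a) Keep $x$ fixed. Let $\mathcal D_0\subset L^1(T,X\times\mathbb R)$ be the set of functions $(f(\cdot,x,u),L(\cdot,x,u))$, where $u$ is an ordinary control. Let $\mathcal D_k$ be the set of means of $2^k$ elements of $\mathcal D_0$, with repetitions allowed. Let $(h,\ell)$ be the pair of functions obtained from $\lambda$ in place of $u$.

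There is a measurable $u:T\times[0,1]\to W$ such that $u(t,\cdot)$ carries Lebesgue measure to $\lambda(t)$ (see [15, Lemma 3.22]). By Fubini's theorem, $u(\cdot,\theta)$ is a control for almost every $\theta$, and $(h,\ell)$ is the mean over $\theta$ of the associated elements of $\mathcal D_0$. So $(h,\ell)$ lies in the closed convex hull of $\mathcal D_0$, which is the closure of $\bigcup_k\mathcal D_k$.

Consider the continuous map $\Psi(h',\ell')=(\Gamma\mathcal Kh',\int_0^b\ell'\,dt)$. Controls can be patched along measurable sets. So if $q,q'\in\mathcal D_k$ and $\sigma$ is a measurable sign, then
$$\tfrac12(q+q')+\tfrac\sigma2(q-q')\in\mathcal D_k .$$
By Lemma 5.2, $\Psi(\mathcal D_{k+1})\subset\overline{\Psi(\mathcal D_k)}$. It follows that $(x,J_r(x,\lambda))=\Psi(h,\ell)\in\overline{\Psi(\mathcal D_0)}$. Thus there are controls $u_n$ with
$$y_n=\Gamma\mathcal Kf(\cdot,x,u_n)\to x,\qquad\int_0^bL(t,x(t),u_n(t))\,dt\to J_r(x,\lambda).$$

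The trajectory $x_n$ of $u_n$ satisfies
$$\|x_n(t)-x(t)\|\le\|y_n-x\|_\infty+c_K\int_0^t\eta\,\|x_n-x\|\,dr .$$
So $x_n\to x$ by Gronwall's inequality. By H(L)′, $L(t,x_n(t),\cdot)\to L(t,x(t),\cdot)$ in $L^1(T,C(W))$. Hence $J(x_n,u_n)\to J_r(x,\lambda)$.

(b) Choose a unit vector $e$ for which $F(e)$ is not a singleton, and put $p(y)=\max\{\langle e^*,y\rangle:e^*\in F(e)\}$. Then $p(y+re)=p(y)+r$ for all real $r$. Some $v$ satisfies $p(v)+p(-v)>0$. Adding a multiple of $e$ and rescaling, we arrange that $p(rv)=|r|$ for all $r$. Define
$$D(A)=\mathbb Re,\qquad A(re)=\{y:p(-y)=0\}.$$

Let $r>r'$, $y\in A(re)$ and $y'\in A(r'e)$. Some $e^*\in F(e)$ vanishes at $y$, and then $\langle e^*,y-y'\rangle\le p(-y')=0$. So $A$ is dissipative. The inclusion $z\in re-\tau A(re)$ is equivalent to $r=p(z)$. Hence $J_\tau z=p(z)e$, and H(A) holds. In the same way, for $x_0=0$ we find that
$$(\Gamma g)(t)=\Big(\int_0^tp(g(s))\,ds\Big)e .$$

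Let $\gamma=\mu(\{\tau\})>0$. Choose $\delta\in(0,b-\tau)$ such that $\mu([\tau-\delta,\tau+\delta])\le3\gamma/2$. Take
$$U(t)=W=\{-1,1\},\qquad f(t,x,u)=\chi_{[0,\delta]}(t)\,uv,\qquad L(t,x,u)=\|x\| .$$
For any ordinary control, $|\mu*(\chi_{[0,\delta]}u)|\ge\gamma/2$ a.e. on $[\tau,\tau+\delta]$. So every ordinary trajectory satisfies $\|x(t)\|\ge\gamma(t-\tau)/2$ on this interval, and $m\ge\gamma\delta^2/4$. The relaxed control that gives equal weights to $1$ and $-1$ has the zero trajectory, so $m_r=0$. ∎

In the spaces of Sections 3 and 4, the closure can be identified for every memory measure.

**Theorem 5.2.** *If $A$ is m-dissipative and H(X), H(K), H(U), H(f)′ hold, then $P_r(x_0)=\overline{P(x_0)}$ in $C(T,X)$.*

Proof. By Theorem 5.1(a), it suffices to show that $P_r(x_0)$ is closed. Let $x_n=\Gamma\mathcal Kh_n$ be relaxed trajectories converging to $y$, with $h_n$ as in the proof of Proposition 3.2. Along a subsequence $h_n\to h$ weakly in $L^2(T,X)$, so $y=\Gamma\mathcal Kh$ by Proposition 3.1(a). The argument of Proposition 3.2 shows that $h(t)=\int f(t,y(t),z)\,\lambda(t)(dz)$ for some relaxed control $\lambda$. ∎

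REMARK. Theorem 5.2 contains [2, Theorem 5.1]. It needs neither the compact resolvent nor the regularity of the kernel assumed there.

## 6. Examples

EXAMPLE #1. "The vibrating string".

On $T\times[0,a]$ consider
$$x_{tt}=x_{zz}+\int_{[0,t]}u(t-s,z)\,\mu(ds),\qquad x(t,0)=x(t,a)=0,\qquad|u(t,z)|\le1,$$
with zero initial data. The state $(x,x_t)$ lies in $X=H_0^1(0,a)\times L^2(0,a)$, where the wave operator is skew-adjoint with compact resolvent. We take $W=\{(0,u):|u|\le1\}$ with its weak topology.

**Theorem 6.1.** *The following are equivalent:*

(a) *This system has an optimal control for every integrand $L$ on $T\times X\times W$ that satisfies H(L), is convex in $u$, and gives $m<\infty$.*

(b) *$\mu$ is a Rajchman measure.*

Proof. Theorem 3.1 and Remark (1) after it show that (b) implies (a).

Assume (a), and put $\xi_n=n\pi/a$. The controls $\cos(\xi_nt)\sin(\xi_nz)$ and $\sin(\xi_nt)\sin(\xi_nz)$ tend weakly to $0$. By Proposition 3.3, their trajectories tend to $0$ in $C(T,X)$. Write the displacements as $q_n^1(t)\sin\xi_nz$ and $q_n^2(t)\sin\xi_nz$, and put $q_n=q_n^1+iq_n^2$. Then $\zeta_n=\dot q_n+i\xi_nq_n$ tends to $0$ uniformly, and it satisfies (3.4) with $\kappa_n(s)=e^{-i\xi_ns}$. Apply Lemma 2.1 to the compact family $\{e^{-i\theta s}:0\le\theta\le\pi/a\}$. We obtain $\hat\mu(\xi_n+\theta)\to0$ uniformly in $\theta$, which is (b). ∎

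For instance, let $\mu$ be the Cantor measure on $T$ with constant ratio of dissection $\beta\in(0,1/2)$. By the Erdős–Salem theorem (see [21]), $\mu$ is Rajchman exactly when $1/\beta$ is not a Pisot number. So statement (a) is true for $\beta=2/5$ and false for $\beta=1/3$.

EXAMPLE #2. "Nonlinear diffusion with switched sources".

Let $V\subset\mathbb R^n$ be a bounded smooth domain, let $\gamma>1$, and let $q_1,\dots,q_k\in L^1(V)$. Consider
$$x_t=\Delta(|x|^{\gamma-1}x)+\int_{[0,t]}q_{u(t-s)}\,\mu(ds),\qquad u(t)\in\{1,\dots,k\},$$
with zero Dirichlet data and $x_0\in L^1(V)$. The diffusion operator is m-dissipative in $L^1(V)$ (Brézis and Strauss [8]), a space that is neither smooth nor reflexive. Theorem 5.1(a) nevertheless applies whenever $\mu$ has no atoms, and in particular to all the Cantor measures above. Every trajectory produced by time dependent convex combinations of the sources is then a limit in $C(T,L^1(V))$ of trajectories that use one source at a time.
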